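# Serial tail dependence estimators in heavy-tailed long memory linear time series: a complete reduction principle and the limits behind the first-order cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand sliding-window exceedance counts of a heavy-tailed long memory linear time series into finitely many multilinear forms in the innovations and a sum of independent cluster sizes. For every intermediate threshold sequence, the error is negligible at the scale of the cluster sum, locally uniformly in the threshold. This extends the uniform reduction principle of Scheffel, Oesting and Stupfler beyond its growth restriction, under weaker assumptions. We then answer their question about the convergence rate of empirical tail dependence coefficients with random thresholds, whose first-order limit vanishes. Depending on the tail index, the memory and the threshold, the limit is Gaussian, totally skewed stable or of Rosenblatt type. For fractional noise with Student innovations we compute the bias and the boundary between these regimes.

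## 1 Introduction

Dependence between the extremes of a stationary series $(X_t)$ is commonly described by the extremogram of Davis and Mikosch (2009). For a window $\mathbf X_t=(X_t,\dots,X_{t+T-1})$ and a set $A\subset\mathbb R^T$ bounded away from $0$, the basic quantity is
$$\mu(A)=\lim_{v\to\infty}\frac{\mathbf P[\mathbf X_0\in vA]}{\mathbf P[X_0>v]}.$$
Given a threshold $u=u_n$ and $k=n\mathbf P[X_0>u]$, it is estimated by
$$\widehat\mu_n(A)=\frac1k\sum_t\mathbb 1\{\mathbf X_t\in uA\}\qquad\text{or}\qquad\widetilde\mu_n(A)=\frac1k\sum_t\mathbb 1\{\mathbf X_t\in X_{n-k:n}A\},$$
where $X_{n-k:n}$ is the $(k+1)$-th largest observation. The main example is the tail dependence coefficient $\lim_{v\to\infty}\mathbf P[X_h>v\mid X_0>v]$. Under mixing conditions such estimators are asymptotically normal at rate $\sqrt k$ (Davis and Mikosch, 2009; Drees, 2015).

Scheffel, Oesting and Stupfler (2026), henceforth SOS, treat long memory linear series with tail index $\nu$ and memory parameter $d$, building on their univariate work (Scheffel et al., 2025). Their uniform reduction principle, Theorem 3.4 in SOS, replaces the centered count by a multiple of the sample mean. It leaves two problems open. First, thresholds must be low: for $\nu=4$ and $d=2/5$ it requires $u\ll n^{1/550}$, whereas $k\to\infty$ allows $u\ll n^{1/4}$. Second, for tail dependence coefficients with random thresholds the resulting limit is zero. Section 5.2 of SOS asks for the correct rate in this case.

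We address both problems through an expansion to all relevant orders, valid whenever $u\to\infty$ and $k\to\infty$. The higher orders are needed for the second problem. Once the sample mean cancels, a sum of cluster sizes competes with a quadratic form whose leading coefficient cancels as well. What remains of that coefficient is proportional to the bias of the estimator. The cluster sum gives the rate $\sqrt k$ if $\nu(1-d)>2$, and the rate $k^{1-1/(\nu(1-d))}$ if $\nu(1-d)<2$. Under strong memory and at low thresholds, the quadratic form dominates.

Several ingredients have predecessors at fixed levels. Polynomial expansions by iterated martingale differences are due to Ho and Hsing (1996), and chaining for long memory empirical processes is used by Koul and Surgailis (2001). Surgailis (2002, 2004) found stable limits of index $\nu(1-d)$ by projecting on single innovations. Koul and Surgailis (2018) applied a second-order reduction principle to scale estimators. At extreme levels, the description of clusters by one large innovation goes back to Davis and Resnick (1985), and Kulik and Soulier (2011) found a threshold-dependent dichotomy for stochastic volatility models. Fixed-level error bounds are of size at least $\sqrt n$, and the main work below is to obtain uniform bounds in terms of $k$.

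Section 2 sets out the model and Section 3 the reduction principle. Section 4 treats general extremograms, and Section 5 the degenerate case. All proofs are in the supplementary material.

## 2 Model and main assumptions

### 2.1 Notation

We write $\bar F$ and $f$ for the survival function and density of $X_0$. The Euclidean norm is $|\cdot|$, the $L^2(\mathbf P)$ norm is $\|\cdot\|_2$, and $\mathbf 1=(1,\dots,1)$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$. Suprema are understood in outer probability where necessary.

Sums over $t$ run from $1$ to $n$. Dropping the last $T-1$ windows changes each count by less than $T$, which affects none of the results.

### 2.2 Assumptions on the model

Let $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$ with i.i.d. innovations, $a_0=1$ and $a_j=0$ for $j<0$. The following two assumptions are in force throughout.

**Assumption 1.** The law of $\varepsilon$ is symmetric, with $\mathbf P[\varepsilon>x]\sim c_\varepsilon x^{-\nu}$ for some $c_\varepsilon>0$ and $\nu\in(1,\infty)\setminus\{2\}$. It has an absolutely continuous density $f_\varepsilon$ with $f_\varepsilon'\in L^1(\mathbb R)$.

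**Assumption 2.** With $\alpha=\nu\wedge2$, we have $j^{1-d}a_j\to c_a\ne0$ for some $d\in(0,1-1/\alpha)$.

Both follow from Assumptions 1 and 2 of SOS. Put
$$\beta=1-d,\qquad\gamma=\nu\beta>1,\qquad\gamma_*=\gamma\wedge2,\qquad s_\nu=\sum_j|a_j|^\nu .$$
We always assume that $u\to\infty$ and $k=n\bar F(u)\to\infty$. Whenever $X_{n-k:n}$ appears, $k$ is an integer. The two basic scales are
$$\lambda_n=n^{d+1/\alpha}u^{-\nu-1},\qquad b_n=\begin{cases}k^{1/\gamma_*},&\gamma\ne2,\\ \sqrt{k\log k},&\gamma=2.\end{cases}$$

### 2.3 Assumptions on the sets

With $\mathbf a_j=(a_{j-T},\dots,a_{j-1})$, we have $\mathbf X_t=\sum_{j\ge1}\mathbf a_j\varepsilon_{t+T-j}$ and $j^\beta\mathbf a_j\to c_a\mathbf 1$.

**Definition 2.1.** Let $A\subset\mathbb R^T$ be a Borel set bounded away from $0$. It is *nested* if $sA\subset A$ for all $s\ge1$. It is *regular* if $\{z\in\mathbb R:z\mathbf a\in\partial A\}$ is Lebesgue-null for $\mathbf a=\mathbf 1$ and for every $\mathbf a=\mathbf a_j$.

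Every set in the class $\mathcal C_T$ of SOS is nested. Rectangles $\prod_\ell(\mathfrak a_\ell,\infty)$ with $\mathfrak a_\ell\in(0,\infty)\cup\{-\infty\}$, not all infinite, are nested and regular. So are complements of norm balls and half-spaces bounded away from $0$. We write $B=\{\mathbf x:x_0>1\}$.

## 3 Multivariate reduction principle

### 3.1 The terms of the expansion

For a Borel set $C$ bounded away from $0$, let
$$\mathcal E_n(C)=\sum_t\mathbb 1\{\mathbf X_t\in C\},\qquad G_C(\mathbf y)=\mathbf P[\mathbf X_0+\mathbf y\in C].$$
Small innovations act on $\mathcal E_n(C)$ through the Taylor expansion of $G_C$, and hence through the tensors
$$\mathbf Y_{n,r}=\sum_t\sum_{j_1<\dots<j_r}\mathbf a_{j_1}\otimes\dots\otimes\mathbf a_{j_r}\prod_{i=1}^r\varepsilon_{t+T-j_i},\qquad1\le r\le p.$$
Here $p=1$ if $\nu<2$, and $p=\lfloor1/(1-2d)\rfloor$ if $\nu>2$. In particular, $\mathbf Y_{n,1}=\sum_t\mathbf X_t$.

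A large innovation of size $z$ produces about $N_C(z)=\#\{j:z\mathbf a_j\in C\}$ exceedances. This leads to the cluster sum
$$\mathcal K_n(C)=\sum_t\big(N_C(\varepsilon_t)-\mathbf EN_C(\varepsilon)\big).$$
For regular $A$ we have $\mu(A)=\int N_A\,dm$, where $m(dz)=\nu s_\nu^{-1}|z|^{-\nu-1}dz$; see Section A.

We use two classical limit theorems. Let $Y_{n,r}=\sum_t\sum_{0\le i_1<\dots<i_r}\prod_la_{i_l}\varepsilon_{t-i_l}$ be the scalar version of $\mathbf Y_{n,r}$. First, $n^{-d-1/\alpha}Y_{n,1}$ converges to a non-degenerate symmetric $\alpha$-stable variable $Z_\alpha$ (Davydov, 1970; Astrauskas, 1983). Second, if $\nu>2$ and $d>1/4$, then
$$\big(n^{-d-1/2}Y_{n,1},\,n^{-2d}Y_{n,2}\big)\to_d(Z^{(1)},Z^{(2)})\tag{1}$$
(Surgailis, 1982; Bai and Taqqu, 2013). With $\sigma^2=\mathbf E\varepsilon^2$ and a Brownian motion $\mathsf B$, the limits are
$$Z^{(r)}=(c_a\sigma)^r\int_{x_1<\dots<x_r}\int_0^1\prod_{i=1}^r(t-x_i)_+^{-\beta}\,dt\;d\mathsf B(x_1)\cdots d\mathsf B(x_r).$$
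Thus $Z^{(1)}$ is Gaussian and $Z^{(2)}$ has a Rosenblatt law.

**Proposition 3.1 (Limit of the cluster sum).** Jointly for finitely many regular sets, $b_n^{-1}\mathcal K_n(uA)\to_dW(A)$, where $W$ is as follows.

(i) If $\gamma>2$, then $W$ is centered Gaussian with covariance $\int N_AN_{A'}\,dm$.

(ii) If $\gamma\le2$, then $W(A)=\ell_+(A)W_++\ell_-(A)W_-$, where $\ell_\pm(A)=\mathrm{Leb}\{x>0:\pm c_ax^{-\beta}\mathbf 1\in A\}$ and $W_\pm$ are i.i.d. Their law is $\mathcal N(0,1/s_\nu)$ if $\gamma=2$. If $\gamma<2$, it is the centered stable law with Lévy measure $\gamma s_\nu^{-1}x^{-\gamma-1}dx$ on $(0,\infty)$.

If $\nu>2$ and $d>1/4$, the convergence is joint with (1), and $W$ is independent of $(Z^{(1)},Z^{(2)})$.

### 3.2 Uniform reduction principle

Define the remainder
$$\mathcal R_n(C)=\mathcal E_n(C)-nG_C(\mathbf 0)-\sum_{r=1}^p\big\langle D^rG_C(\mathbf 0),\mathbf Y_{n,r}\big\rangle-\mathcal K_n(C).$$

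**Theorem 3.2 (Complete uniform reduction principle).** Let $u\to\infty$ and $k\to\infty$, let $A$ be nested, and let $0<\underline s\le1\le\overline s<\infty$.

(i) Both $\sup_{s\in[\underline s,\overline s]}|\mathcal R_n(suA)|$ and $\sup_{s\in[\underline s,\overline s]}|\mathcal K_n(suA)|$ are $O_{\mathbf P}(b_n)$.

(ii) If $A$ is also regular, then
$$\sup_{s\in[\underline s,\overline s]}|\mathcal R_n(suA)|=o_{\mathbf P}(b_n).$$
Moreover, $\mathcal K_n(\hat s_nuA)-\mathcal K_n(uA)=o_{\mathbf P}(b_n)$ whenever $\hat s_n\to_{\mathbf P}1$.

If $\underline s=\overline s$, the bounds on the suprema do not require nestedness.

When $f$ is regularly varying, as SOS assume, the conclusion of their Theorem 3.4 reads
$$\sup_{s\in[\underline s,\overline s]}\big|\mathcal E_n(suA)-nG_{suA}(\mathbf 0)-\nabla G_{suA}(\mathbf 0)^\top\mathbf Y_{n,1}\big|=o_{\mathbf P}(\lambda_n).\tag{2}$$
To determine when this holds, we use the condition
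$$\sup_{|\mathbf y|\le1}|G_{vA}(\mathbf y)-G_{vA}(\mathbf 0)|=O(v^{-\nu-1}).\tag{3}$$
Rectangles satisfy (3) when $f$ is regularly varying, because the left side is at most $\sum_\ell\mathbf P[|X_\ell-v\mathfrak a_\ell|\le1]$.

**Corollary 3.3 (Exact range of the first-order principle).** Let $A$ be nested. If $p\ge2$, assume either (3) or $u=O(n^{1/2-d-\zeta})$ for some $\zeta>0$. Then $b_n=o(\lambda_n)$ implies (2). If $A$ is regular and $\ell_+(A)+\ell_-(A)>0$, this condition is also necessary.

**Remark 3.4 (Comparison with SOS).** For $u\asymp n^\tau$, the condition $b_n=o(\lambda_n)$ means
$$\tau<\tau_1:=\frac{d+1/\alpha-1/\gamma_*}{\nu+1-\nu/\gamma_*}.$$
SOS require $u=o(n^{\tau})$ for some $\tau<(d+1/\alpha-\kappa_0)/(\nu+1)$, with an explicit $\kappa_0\ge1/(\alpha\beta)$. We have $1/(\alpha\beta)\ge\max(1/\gamma_*,2d)$. Hence their condition implies the hypotheses of Corollary 3.3, and their exponent is strictly smaller than $\tau_1$ for all $\nu$ and $d$.

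## 4 Central limit theory for extremogram-type estimators

Replacing $u$ by a sample quantile requires local information on the tails.

**Assumption 3.** The density $f$ is regularly varying with index $-\nu-1$. The set $A$ is nested and regular, and satisfies (3). For some $h_A\in\mathbb R$, as $v\to\infty$,
$$\mathbf 1^\top\nabla G_{vA}(\mathbf 0)/f(v)\to h_A,\qquad-\partial_vG_{vA}(\mathbf 0)/f(v)\to\mu(A).$$

For rectangles, this follows from Assumptions 3 and 8 of SOS. Indeed, for each finite $\mathfrak a_\ell$, the derivative $\partial_{y_\ell}G_{vA}(\mathbf 0)$ is $f(v\mathfrak a_\ell)$ times a conditional probability that they assume to converge. Also $-\partial_vG_{vA}=\sum_\ell\mathfrak a_\ell\partial_{y_\ell}G_{vA}$, and l'Hôpital's rule identifies the second limit.

**Theorem 4.1 (Deterministic and random thresholds).** Let Assumption 3 hold and put $\mu_n(A)=\mathbf P[\mathbf X_0\in uA]/\bar F(u)$. Then
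$$\begin{aligned}k\big(\widehat\mu_n(A)-\mu_n(A)\big)&=h_Af(u)Y_{n,1}+\mathcal K_n(uA)+o_{\mathbf P}(\lambda_n+b_n),\\ k\big(\widetilde\mu_n(A)-\mu_n(A)\big)&=(h_A-\mu(A))f(u)Y_{n,1}+\mathcal K_n(uA)-\mu(A)\mathcal K_n(uB)+o_{\mathbf P}(\lambda_n+b_n).\end{aligned}$$

If $b_n=o(\lambda_n)$, the two estimators therefore converge at the rate $n^{1-d-1/\alpha}u$ found by SOS, with limits $\nu h_AZ_\alpha$ and $\nu(h_A-\mu(A))Z_\alpha$. If $\lambda_n=o(b_n)$, the rate is $k/b_n$ and the limits are $W(A)$ and $W(A)-\mu(A)W(B)$. These statements hold jointly for finitely many sets, so ratios are covered by the delta method.

When $h_A=\mu(A)$, the error $o_{\mathbf P}(\lambda_n)$ can hide the leading term. The next section uses the full strength of Theorem 3.2 to find it.

## 5 Theory for tail dependence coefficients under random thresholds

Fix $I\subset\{0,\dots,T-1\}$ with $0\in I$ and $|I|\ge2$. Put
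$$A_I=\Big\{\min_{\ell\in I}x_\ell>1\Big\},\qquad\bar F_I(v)=\mathbf P[\mathbf X_0\in vA_I],\qquad\chi(v)=\frac{\bar F_I(v)}{\bar F(v)}.$$
We also write $\chi=\mu(A_I)$, $\widetilde\chi_n=\widetilde\mu_n(A_I)$ and $\mathcal W_n=\mathcal K_n(uA_I)-\chi\mathcal K_n(uB)$.

### 5.1 The rate after cancellation

The estimator $\widetilde\chi_n$ does not change when all observations are shifted by a constant. For this reason the sample mean cancels beyond leading order. For $p\ge2$, set $\sigma_n=n^{2d}$ if $d>1/4$, and $\sigma_n=\sqrt{n\log n}$ if $d=1/4$.

**Theorem 5.1 (Gaussian and stable limits).** Suppose that $f$ is eventually positive and that $\bar F_I'(v)/\bar F'(v)$ converges. If $p\ge2$, suppose also that
$$u^{-\nu+\zeta}\sigma_n=O(b_n)\quad\text{for some }\zeta>0.\tag{4}$$
Then $k(\widetilde\chi_n-\chi(u))=\mathcal W_n+o_{\mathbf P}(b_n)$, and
$$\frac k{b_n}\big(\widetilde\chi_n-\chi(u)\big)\to_dW_I:=W(A_I)-\chi W(B).$$
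The limit is non-degenerate. Its law is $\mathcal N\big(0,\int(N_{A_I}-\chi N_B)^2dm\big)$ if $\gamma>2$, and that of $(1-\chi)|c_a|^{1/\beta}W_+$ if $\gamma\le2$.

There is no restriction on the intermediate threshold if $\nu<2$, if $d<1/4$, or if $2\nu d(1-d)\le1$. In the first two cases $p=1$, and in the third (4) is automatic.

The hypothesis on the derivatives follows from Assumptions 3 and 8 of SOS, as in Section 4. It also follows from a condition on the innovations alone, which Student laws satisfy.

**Assumption 4.** For every $r\ge0$, $|f_\varepsilon^{(r)}(x)|\le C_r(1+|x|)^{-\nu-1-r}$. Moreover, $\mathbf P[\varepsilon>x]=c_\varepsilon x^{-\nu}(1+O(x^{-\zeta}))$ for some $\zeta>0$.

**Proposition 5.2.** Under Assumption 4, $f(v)\sim\nu\bar F(v)/v$ and $\bar F_I'(v)/\bar F'(v)\to\chi$ for every $I$.

### 5.2 The quadratic regime

Condition (4) cannot simply be dropped. Let $V_n=Y_{n,2}/n-\frac12(Y_{n,1}/n)^2$. By (1),
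$$n^{1-2d}V_n\to_dV:=Z^{(2)}-\tfrac12(Z^{(1)})^2.$$
This non-degenerate law also appears for sample autocovariances (Hosking, 1996).

**Theorem 5.3 (Strong memory, all thresholds).** Let $\nu>2$, $d>1/4$ and $\sum_j|a_{j+1}-a_j|<\infty$, and let Assumption 4 hold. Suppose that
$$\chi(v)=\chi+c_\chi v^{-\rho}+O(v^{-\rho-\zeta})\quad\text{for some }c_\chi\ne0\text{ and }\rho,\zeta>0.$$
Then, for every intermediate threshold sequence,
$$\widetilde\chi_n-\chi(u)=\frac{\mathcal W_n}k+\rho(\nu+\rho)c_\chi u^{-\rho-2}V_n+o_{\mathbf P}\Big(\frac{b_n}k+u^{-\rho-2}n^{2d-1}\Big).$$
Moreover, $(\mathcal W_n/b_n,\,n^{1-2d}V_n)\to_d(W_I,V)$, with independent components.

The quadratic term is $o_{\mathbf P}(u^{-\rho})$, so it is smaller than the bias. In this setting, therefore, $(k/b_n)(\widetilde\chi_n-\chi)\to_dW_I$ if and only if $ku^{-\rho}=o(b_n)$.

### 5.3 Fractional noise with Student innovations

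Let $a_{j+1}/a_j=(j+d)/(j+1)$, let $\varepsilon$ have the Student law with $\nu$ degrees of freedom, and let $I=\{0,h\}$. Write $s_{x,h}=\sum_{j\ge h}a_j^x$, so that $\chi=s_{\nu,h}/s_\nu$.

**Proposition 5.4 (Bias).** For some $\zeta>0$,
$$\chi(v)=\chi+c_1v^{-2}-c_2v^{-\gamma}+O(v^{-\gamma_*-\zeta}),\qquad c_2=\frac{\nu c_a^\nu(\beta h)^{1-\gamma}\,\mathbf E(X_h-X_0)_+^\gamma}{\gamma(\gamma-1)s_\nu}>0.$$
Here $c_1=0$ if $\nu<2$, and otherwise
$$c_1=\chi\,\frac{\nu^3(\nu+1)}{\nu^2-4}\Big(\frac{s_{\nu+2,0}}{s_{\nu,0}}-\frac{s_{\nu+2,h}}{s_{\nu,h}}\Big)>0.$$

**Corollary 5.5 (Phase diagram).** Let $\gamma\ne2$ and $u\asymp n^\tau$ with $0<\tau<1/\nu$. Put $c_\chi=c_1$ if $\gamma>2$, $c_\chi=-c_2$ if $\gamma<2$, and
$$\tau_2=\frac{2d-1/\gamma_*}{\nu+2+\gamma_*-\nu/\gamma_*}.$$

(i) If $\tau>\tau_2$, then $k^{1-1/\gamma_*}(\widetilde\chi_n-\chi(u))\to_dW_I$.

(ii) If $\tau<\tau_2$, then $n^{1-2d}u^{2+\gamma_*}(\widetilde\chi_n-\chi(u))\to_d\gamma_*(\nu+\gamma_*)c_\chi V$.

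For instance, take $\nu=4$ and $d=2/5$. Theorem 3.2 covers all $\tau<1/4$. For rectangles, the first-order principle holds exactly when $\tau<2/15$, compared with $\tau<1/550$ in SOS. The estimator $\widetilde\chi_n$ has a Rosenblatt-type limit for $\tau<1/20$. For $\tau>1/20$ it is asymptotically normal at rate $\sqrt k$.

**Remark 5.6 (Scope).** The window length is fixed, and $\nu=2$ is excluded, as in SOS. If $d=1/4$ and $\gamma>2$, condition (4) holds once $u\ge(\log n)^c$ for some $c>1/\nu$. For lower thresholds in this boundary case, Theorem 3.2 still applies, but we do not identify the limit of $\widetilde\chi_n$.

# Supplementary material

## A Multivariate techniques

Put $\theta=\alpha\beta/2\in(1/2,1)$ and $w_j=j^{-\theta}$. A *truncated sum* is a vector $\mathbf Z=\sum_{j\ge1}\boldsymbol\xi_j$, where
$$\boldsymbol\xi_j=\mathbf a_j\varepsilon_{T-j}\mathbb 1\{|\varepsilon_{T-j}|\le z_j\},\qquad z_j\in[0,\infty].$$
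We write $\mathbf Z_j=\mathbf Z-\boldsymbol\xi_j$ and $\mathbf R_j=\sum_{l>j}\boldsymbol\xi_l$. All estimates in this section are uniform in the levels $(z_j)$.

**Lemma A.1 (Tails).** For $x\ge1$ and $j\ge0$, we have $\mathbf P[|\mathbf R_j|>x]\lesssim x^{-\nu}(1+j)^{1-\gamma}$. If $|\boldsymbol\xi_l|\le x$ for all $l>j$, then $\mathbf P[|\mathbf R_j|>3x]\lesssim x^{-2\nu}$.

*Proof.* It suffices to treat finite sums. Truncation and Chebyshev's inequality give, for all $x>0$,
$$\mathbf P[|\mathbf R_j|>x]\le\sum_{l>j}\mathbf E\big[1\wedge|\boldsymbol\xi_l/x|^2\big]\lesssim x^{-\alpha}(1+j)^{1-2\theta}.$$
The Hoffmann-Jørgensen inequality for symmetric summands (Ledoux and Talagrand, 1991, Proposition 6.7) states that
$$\mathbf P[|\mathbf R_j|>3x]\le4\mathbf P[|\mathbf R_j|>x]^2+\mathbf P\Big[\max_{l>j}|\boldsymbol\xi_l|>x\Big].$$
The last term is $\lesssim x^{-\nu}(1+j)^{1-\gamma}$. Iterating $i$ times, with $2^i\alpha\ge\nu$ and $2^i(2\theta-1)\ge\gamma-1$, gives the first claim. One further application gives the second. ∎

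We use the Landau–Kolmogorov inequality in the following form. If $|g|\le\iota\le1$ and $|D^Mg|\le1$ on the unit ball around $\mathbf y$, then
$$|D^rg(\mathbf y)|\lesssim\iota^{1-r/M},\qquad r\le M.\tag{5}$$
This follows from Taylor's formula on a ball of radius $\iota^{1/M}$ and the equivalence of norms on polynomials.

**Lemma A.2 (Smoothing).** Given $q,M\in\mathbb N$, $c>0$ and $\nu_*<\nu$, there is $j_0$ with the following property. Suppose that $z_j=\infty$ for all but at most $q$ indices $j\le j_0$. Let $\Phi:\mathbb R^T\to\mathbb R^N$ be measurable with $|\Phi|\le1$, and put $H(\mathbf y)=\mathbf E\Phi(\mathbf Z+\mathbf y)$. Then $|D^rH|\lesssim1$ for $r\le M$. If $\Phi$ vanishes on $\{|\mathbf x|\le cu\}$, then also
$$|D^rH(\mathbf y)|\lesssim u^{-\nu_*}\qquad\text{for }|\mathbf y|\le cu/2,\ r\le M.$$
The constants do not depend on $\Phi$ or $N$.

*Proof.* Every tail of the sequence $(\mathbf a_j)$ spans $\mathbb R^T$. Otherwise $(a_j)$ would eventually satisfy a linear recurrence with constant coefficients. Since $a_j\to0$, it would then decay geometrically, contrary to Assumption 2.

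Hence, for any $M'$, a long enough initial segment of $(\mathbf a_j)$ contains $M'+q$ disjoint bases. The untruncated sum over one basis has a density with integrable gradient. Put one derivative on each of $M'$ such convolution factors. This shows that the density of $\mathbf Z$ has derivatives up to order $M'$ that are bounded in $L^1$, which gives the first claim.

For the second claim, Lemma A.1 gives $|H|\lesssim u^{-\nu}$ on $\{|\mathbf y|\le cu/2+1\}$. Apply (5) to $\langle\mathbf e,H\rangle$ for unit vectors $\mathbf e$, with $M'$ large. ∎

In particular, for all $r$, all $\zeta>0$ and all $A$ bounded away from $0$,
$$|D^rG_{vA}(\mathbf 0)|\lesssim v^{-\nu+\zeta}.\tag{6}$$
Let $\partial^\zeta A$ denote the closed $\zeta$-neighborhood of $\partial A$.

**Lemma A.3 (One large innovation).** Let $A\subset\{|\mathbf x|>c\}$ and $v\to\infty$.

(i) $\mathbf P[\mathbf Z\in vA]=\sum_j\mathbf P[\mathbf Z\in vA,\,|\mathbf Z_j|\le cv/2]+O(v^{-2\nu})$.

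(ii) If $A$ is regular, then for every $\eta>0$,
$$\sum_j\mathbf P\big[|\boldsymbol\xi_j|>\eta v,\ \mathbb 1_{vA}(\mathbf Z)\ne\mathbb 1_{vA}(\boldsymbol\xi_j)\big]=o(v^{-\nu}).$$
Moreover, $\mathbf E\big(\mathbb 1_{vA}(\mathbf Z)-\sum_j\mathbb 1_{vA}(\boldsymbol\xi_j)\big)^2=o(v^{-\nu})$.

*Proof.* Let $\mathcal B$ count the indices with $|\boldsymbol\xi_j|>cv/3$. Lemma A.1 gives $\mathbf P[\mathbf Z\in vA,\mathcal B=0]\lesssim v^{-2\nu}$. Independence gives $\mathbf E[\mathcal B^2;\mathcal B\ge2]\le2(\mathbf E\mathcal B)^2\lesssim v^{-2\nu}$. For fixed $\eta,\zeta>0$, we also have
$$\sum_j\mathbf P[|\boldsymbol\xi_j|>\eta v,\,|\mathbf Z_j|>\zeta v]\lesssim v^{-2\nu}.$$
These three bounds prove (i), because the $j$-th event there forces $|\boldsymbol\xi_j|>cv/2$.

Let $\zeta<c$. If $|\mathbf Z_j|\le\zeta v$ and the two indicators in (ii) differ, then $\boldsymbol\xi_j/v\in\partial^\zeta A$. By the portmanteau theorem and dominated convergence,
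$$\limsup_{v\to\infty}v^\nu\sum_j\mathbf P[\mathbf a_j\varepsilon/v\in\partial^\zeta A]\lesssim\sum_jm\{z:z\mathbf a_j\in\partial^\zeta A\}.$$
By regularity, the right side tends to $0$ with $\zeta$. This proves the first claim in (ii). The second follows by splitting into $\mathcal B=0$, $\mathcal B=1$ and $\mathcal B\ge2$. ∎

It follows that $\bar F(v)\sim s_\nu c_\varepsilon v^{-\nu}$, so that $k\asymp nu^{-\nu}$. It also follows that $\mu(A)=\lim_v\mathbf EN_{vA}(\varepsilon)/\bar F(v)=\int N_A\,dm$ for regular $A$.

**Lemma A.4 (Cluster sizes).** For $A$ bounded away from $0$, the function $N_A$ vanishes near $0$ and satisfies $N_A(z)\lesssim|z|^{1/\beta}$. If $A$ is regular, then
$$\lim_{z\to\pm\infty}|z|^{-1/\beta}N_A(z)=\ell_\pm(A),\qquad\lim_{\zeta\to0}\limsup_{|z|\to\infty}|z|^{-1/\beta}N_{\partial^\zeta A}(z)=0.$$

*Proof.* The first claims follow from $|\mathbf a_j|\lesssim j^{-\beta}$. Next,
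$$|z|^{-1/\beta}N_A(z)=\int_0^\infty\mathbb 1_A\big(z\mathbf a_{\lceil x|z|^{1/\beta}\rceil}\big)\,dx.$$
The integrand has uniformly bounded support, and its argument tends to $\pm c_ax^{-\beta}\mathbf 1$. Use dominated convergence for $A$, and the reverse Fatou lemma for the closed set $\partial^\zeta A$. ∎

Integrating the tail of $\varepsilon$ gives, for $c>0$ and $K\ge1$,
$$n\mathbf E\big[|\varepsilon/u|^{2/\beta};\,cu<|\varepsilon|\le Kn^{1/\nu}\big]\le C_Kb_n^2,\qquad n\mathbf E\big[|\varepsilon/u|^{1/\beta};\,|\varepsilon|>Kn^{1/\nu}\big]\le CK^{1/\beta-\nu}b_n.\tag{7}$$

**Lemma A.5 (Maximal inequality).** Let $W_i$ be independent random functions on a countable subset of $\mathbb R$. Let $\|W_i\|$ be the supremum norm plus the total variation. Put $\mathsf V^2=\sum_i\|W_i\|^2$ and $\mathsf D^2=\sup_s\sum_iW_i(s)^2$. Then
$$\mathbf E\sup_s\Big|\sum_i(W_i-\mathbf EW_i)(s)\Big|\lesssim(\mathbf E\mathsf V^2)^{1/4}(\mathbf E\mathsf D^2)^{1/4}\le(\mathbf E\mathsf V^2)^{1/2}.$$

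*Proof.* Symmetrize with independent signs and condition on $(W_i)$. The resulting process is sub-Gaussian for the squared distance $\sum_i(W_i(s)-W_i(s'))^2$. This is bounded by the increment of a monotone function with total increase at most $\mathsf V^2$. The covering number at radius $x$ is therefore at most $1+\mathsf V^2/x^2$. Dudley's entropy bound (Ledoux and Talagrand, 1991, Chapter 11) shows that the conditional expectation is
$$\lesssim\mathsf D+\int_0^{2\mathsf D}\sqrt{\log(1+\mathsf V^2/x^2)}\,dx\lesssim\sqrt{\mathsf{VD}}.$$
Conclude by the Cauchy–Schwarz inequality. ∎

## B Martingale decomposition

Fix $c$ such that $suA\subset\{|\mathbf x|>cu\}$ for all $s\ge\underline s$. Put $q=p+1$ and $\eta=c/(2q+6)$. Let $\delta>0$ be small, depending only on $\nu$ and $d$. Since $u,k\le n$, we can choose $\nu_*\in(\nu/\gamma_*,\nu)$ so close to $\nu$ that
$$u^{-\nu_*}n^{d+1/\alpha}\lesssim k^{1-\delta},\qquad u^{-2\nu_*}n^{3-2\theta}\lesssim k^{2-\delta}.\tag{8}$$
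Take $j_0$ from Lemma A.2 with $M=q+2$.

Fix $K\ge1$; constants may depend on $K$ unless stated otherwise. We use the levels
$$z_j=\infty\quad(j\le j_0),\qquad z_j=Kn^{1/\nu}(1\vee j/n)^\beta\quad(j>j_0).$$
For $j>j_0$ we have $|\boldsymbol\xi_j|\lesssim n^{1/\nu}(j\wedge n)^{-\beta}$. So, for large $n$, there is $J\asymp k^{1/\gamma}$ with $j_0\le J\le n$ such that $|\boldsymbol\xi_j|\le\eta u$ for all $j>J$. With $\omega_j=j^{-\gamma/2}\mathbb 1\{j\le J\}$,
$$\|1\wedge|\boldsymbol\xi_j|\|_2\lesssim w_j,\qquad\mathbf P[|\boldsymbol\xi_j|>\eta u]^{1/2}\lesssim u^{-\nu/2}\omega_j.\tag{9}$$

Call $\Phi:\mathbb R^T\to\mathbb R^N$ *admissible* if $|\Phi|\le1$ and $\Phi$ vanishes on $\{|\mathbf x|\le cu\}$. For such $\Phi$, put $F=\Phi(\mathbf Z)$ and $\widetilde G(\mathbf y)=\mathbf E\Phi(\mathbf Z+\mathbf y)$.

Let $E_j$ integrate out the innovation with lag $j$. For a finite nonempty set $S\subset\mathbb N$, define
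$$Q_S=\prod_{j\in S}(1-E_j)\prod_{j\notin S}E_j,\qquad P_S=\prod_{j\in S}(1-E_j)\prod_{j\notin S,\,j<\max S}E_j.$$
The $Q_S$ are the Hoeffding projections. The operator $P_S$ is the sum of those $Q_{S'}$ for which $S$ consists of the $|S|$ smallest elements of $S'$. Hence
$$F-\mathbf EF=\sum_{1\le|S|\le p}Q_SF+\sum_{|S|=q}P_SF=\sum_jP_{\{j\}}F\quad\text{in }L^2.\tag{10}$$
Define
$$\Delta_S\Phi=\begin{cases}Q_SF-D^{|S|}\widetilde G(\mathbf 0)[\boldsymbol\xi_j:j\in S],&2\le|S|\le p,\\ P_SF,&|S|=q.\end{cases}$$
An additional subscript $t$ denotes a time shift by $t$. For a nonnegative sequence $x$, write
$$[x](S)=\sum_{i\in S}x_i\prod_{j\in S\setminus\{i\}}w_j.$$

**Lemma B.1 (Single components).** The following hold uniformly over admissible $\Phi$.

(i) For $1\le|S|\le q$, we have $\|P_SF\|_2\lesssim u^{-\nu_*}[w](S)+u^{-\nu/2}[\omega](S)$.

(ii) For $2\le|S|\le p$, we have $\|\Delta_S\Phi\|_2\lesssim u^{-\nu_*}[e](S)+u^{-\nu/2}[\omega](S)$, where $e_j=w_j^2+\big\||\boldsymbol\xi_j|(1\wedge|\boldsymbol\xi_j|)\big\|_2$.

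*Proof.* For $H$ as in Lemma A.2, consider the mixed difference
$$\Xi(\mathbf y)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}H\Big(\mathbf y+\sum_{i\in S'}\boldsymbol\xi_i\Big).$$
Write the differences with $|\boldsymbol\xi_i|\le1$ as integrals of derivatives, and use the triangle inequality for the others. Since $(q+3)\eta=c/2$, this gives
$$|\Xi(\mathbf y)|\lesssim\prod_{i\in S}(1\wedge|\boldsymbol\xi_i|)\Big(u^{-\nu_*}+\mathbb 1\{|\mathbf y|>3\eta u\}+\sum_{i\in S}\mathbb 1\{|\boldsymbol\xi_i|>\eta u\}\Big).\tag{11}$$

(i) Let $j=\max S$. If $j\le j_0$, use $\|P_SF\|_2\le\|F\|_2\lesssim u^{-\nu/2}$.

Otherwise, take $H(\mathbf y)=\mathbf E\Phi(\mathbf y+\sum_{l<j,\,l\notin S}\boldsymbol\xi_l)$. Then $P_SF=\prod_{i\in S}(1-E_i)\,\Xi(\mathbf R_j)$, so $\|P_SF\|_2\le\|\Xi(\mathbf R_j)\|_2$. By Lemma A.1 and $\theta>1/2$,
$$w_j\,\mathbf P[|\mathbf R_j|>3\eta u]^{1/2}\lesssim u^{-\nu/2}\omega_j+u^{-\nu}w_j.$$
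Now (9), (11) and independence give the claim.

(ii) Let $r=|S|$ and take $H(\mathbf y)=\mathbf E\Phi(\mathbf y+\sum_{l\notin S}\boldsymbol\xi_l)$. Since $D^r\widetilde G(\mathbf 0)=\mathbf ED^rH(\sum_{i\in S}\boldsymbol\xi_i)$,
$$|D^r\widetilde G(\mathbf 0)-D^rH(\mathbf 0)|\lesssim\sum_{i\in S}\big(u^{-\nu_*}\mathbf E|\boldsymbol\xi_i|+\mathbf P[|\boldsymbol\xi_i|>\eta u]\big)\lesssim u^{-\nu_*}\sum_{i\in S}i^{-\beta}.\tag{12}$$
This bound is also valid for $r=1$ and every $\nu$.

The variable $\Delta_S\Phi$ is the image of $\Xi(\mathbf 0)-D^r\widetilde G(\mathbf 0)[\boldsymbol\xi_j:j\in S]$ under the projection $\prod_{i\in S}(1-E_i)$. If all $|\boldsymbol\xi_i|\le1$, apply Taylor's formula and (12) to this difference. Otherwise, bound its two terms separately by (11) and Lemma A.2. In both cases the difference is
$$\lesssim u^{-\nu_*}\prod_{i\in S}|\boldsymbol\xi_i|\sum_{i\in S}\big(i^{-\beta}+1\wedge|\boldsymbol\xi_i|\big)+\prod_{i\in S}(1\wedge|\boldsymbol\xi_i|)\sum_{i\in S}\mathbb 1\{|\boldsymbol\xi_i|>\eta u\}.$$
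Here $\nu>2$, so $\|\boldsymbol\xi_i\|_2\lesssim i^{-\beta}=w_i$. Take $L^2$ norms. ∎

Components of the same order $r$ are orthogonal unless their sets of innovation times $t+T-S$ coincide. Suppose their $L^2$ norms are bounded by $[x](S)$. Apply the triangle inequality within each set of times, and expand the square. The sum over $t$ and $|S|=r$ then has squared norm
$$\lesssim n\sum_{h=0}^n\Big(\sum_ix_ix_{i+h}\Big)\Big(\sum_jw_jw_{j+h}\Big)^{r-1}.\tag{13}$$
The same holds with any nonnegative weights in place of $w$.

**Lemma B.2 (Components with a large lag).** Uniformly over admissible $\Phi$ and integers $M\ge1$,
$$\Big\|\sum_t\sum_{2\le|S|\le q,\ \max S>M}\Delta_{t,S}\Phi\Big\|_2\lesssim k^{1/\gamma_*}M^{-\delta}.$$

*Proof.* Put $\kappa=0$ if $\gamma\ge2$, and $\kappa=1-\gamma/2-\delta>0$ otherwise. Let $\psi_j=j^{-1+\delta}(1\vee j/n)^\kappa$. Then $\omega_j\lesssim k^{\kappa/\gamma}\psi_j$.

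For $\nu>2$, set $\nu'=(2-2\delta)/\beta\in[2,4]$. We have $x^2(1\wedge x)^2\le x^{\nu'}$ for $x\geq 0$. If $\gamma\ge2$, then $\nu'<\nu$. If $\gamma<2$, then $\mathbf E[|\varepsilon|^{\nu'};|\varepsilon|\le z_j]\lesssim z_j^{2\kappa/\beta}$ for $j>j_0$. In either case, $e_j\lesssim n^{\kappa/\gamma}\psi_j$.

Since $1/2+\kappa/\gamma\le1/\gamma_*$ and $u^{-\nu_*}\lesssim(k/n)^{1/\gamma_*}$, Lemma B.1 yields
$$\|\Delta_S\Phi\|_2\lesssim k^{1/\gamma_*}\Big(n^{-1/2}[\psi](S)+\mathbb 1\{|S|=q\}\,n^{-1/\gamma_*}[w](S)\Big).$$

Now use $\mathbb 1\{\max S>M\}\le M^{-\delta}\prod_{j\in S}j^\delta$. This replaces the weights by $\hat\psi_j=j^\delta\psi_j$ and $\hat w_j=j^\delta w_j$. For $0\le h\le n$,
$$\sum_j\hat\psi_j\hat\psi_{j+h}\lesssim(1+h)^{-1+4\delta},\qquad\sum_j\hat w_j\hat w_{j+h}\lesssim(1+h)^{1-2\theta+2\delta}.$$
For the $\psi$ term, (13) is $O(n)$, because $r\ge2$ and $6\delta<2\theta-1$.

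For the $w$ term, (13) is $\lesssim n\sum_{h\le n}(1+h)^{-q(2\theta-1-2\delta)}$. If $\nu>2$, this is $O(n)$, because $q(1-2d)>1$. If $\nu<2$, it is $O(n\log n+n^{4-2\gamma+4\delta})=O(n^{2/\gamma})$, because $\gamma+1/\gamma>2$. ∎

**Lemma B.3 (Fourth moments).** Let $C_1,\dots,C_N\subset\{|\mathbf x|>cu\}$ be disjoint, with $\max_i\mathbf P[\mathbf Z\in C_i]\le\iota u^{-\nu}$. Let $1\le|S|\le q$, and let $d_{t,i}$ be the shift by $t$ of $P_S\mathbb 1_{C_i}(\mathbf Z)$. Then, uniformly in $S$ and $N$,
$$\sum_i\mathbf E\Big(\sum_td_{t,i}\Big)^4\lesssim k^2\iota+k^{2-\delta}.$$
The same holds with $Q_S$ in place of $P_S$.

*Proof.* The $d_{t,i}$ are bounded martingale differences in $t$. Burkholder's inequality gives
$$\mathbf E\Big(\sum_td_{t,i}\Big)^4\lesssim\mathbf E\Big(\sum_td_{t,i}^2\Big)^2\lesssim\mathbf E\Big(\sum_t|d_{t,i}|\Big)^2.$$
Expanding $\prod_{j\in S}(1-E_j)$ bounds $|d_{0,i}|$ by a sum of $2^{|S|}$ terms $\mathsf E\mathbb 1_{C_i}(\mathbf Z)$, where each $\mathsf E$ is a product of operators $E_j$.

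Fix one such $\mathsf E$, and take the admissible function $\Phi=(\mathbb 1_{C_i})_i$. We must bound $\|\sum_t(\mathsf EF)_t\|_2^2$. The squared norm of the mean is $n^2\sum_i\mathbf P[\mathbf Z\in C_i]^2\lesssim k^2\iota$.

The operator $\mathsf E$ is a contraction that commutes with $P_{\{j\}}$. By (10), Lemma B.1(i), (13) and (8), the variance is therefore
$$\lesssim u^{-2\nu_*}n^{3-2\theta}+k\Big(\sum_j\omega_j\Big)^2\lesssim k^{2-\delta}+k^{2/\gamma_*}\log^2k\lesssim k^{2-\delta}.\qquad∎$$

For $\nu>2$, the orthogonality argument behind (13) also gives $\mathbf E|\mathbf Y_{n,r}|^2\lesssim n\sum_{h\le n}(1+h)^{-r(1-2d)}$. Consequently,
$$\mathbf Y_{n,r}=O_{\mathbf P}(n^{d+1/\alpha})\ \ (r\ge1),\qquad\mathbf Y_{n,r}=O_{\mathbf P}(\sigma_n)\ \ (r\ge2),\qquad\mathbf Y_{n,r}=o_{\mathbf P}(n^{2d})\ \ (r\ge3),\tag{14}$$
always with $r\le p$.

## C Proof of Theorem 3.2

Let $\boldsymbol\xi_{t,j}$ and $\widetilde{\mathbf X}_t$ be the shifts of $\boldsymbol\xi_j$ and $\mathbf Z$. Let $\widetilde{\mathbf Y}_{n,r}$ be the tensors built from the $\boldsymbol\xi_{t,j}$. The truncated remainder is
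$$\widetilde{\mathcal R}(C)=\sum_t\mathbb 1_C(\widetilde{\mathbf X}_t)-n\widetilde G_C(\mathbf 0)-\sum_{r=1}^p\langle D^r\widetilde G_C(\mathbf 0),\widetilde{\mathbf Y}_{n,r}\rangle-\sum_{t,j}\big(\mathbb 1_C(\boldsymbol\xi_{t,j})-\mathbf P[\boldsymbol\xi_j\in C]\big).$$

### Step 1: removing the truncation

Constants in this step do not depend on $K$. Let $\Omega_K$ be the event that no truncation is active for $1\le t\le n$. A union bound over innovation times gives
$$\mathbf P[\Omega_K^c]\lesssim K^{-\nu}\Big(1+n^{-1}\sum_{j>n}(j/n)^{-\gamma}\Big)\lesssim K^{-\nu}.$$

Remove the truncations one lag at a time. By symmetry, the first-order Taylor term vanishes at each replacement. Lemma A.2 thus gives, for $0\le r\le p$ and $C\subset\{|\mathbf x|>cu\}$,
$$\begin{aligned}|D^r\widetilde G_C(\mathbf 0)-D^rG_C(\mathbf 0)|&\lesssim\sum_j\mathbf E\Big[u^{-\nu_*}(1\wedge|\mathbf a_j\varepsilon|^2)+\mathbb 1\{|\mathbf a_j\varepsilon|>\eta u\};\ |\varepsilon|>Kn^{1/\nu}\Big]\\&\lesssim\mathbf E\big[|\varepsilon/u|^{1/\beta};\,|\varepsilon|>Kn^{1/\nu}\big]\lesssim K^{1/\beta-\nu}b_n/n.\end{aligned}$$
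Here we used $\nu_*>1/\beta$ and (7). The same bound holds for $\sum_j|\mathbf P[\boldsymbol\xi_j\in C]-\mathbf P[\mathbf a_j\varepsilon\in C]|$.

Next compare $\sum_{t,j}\mathbb 1_C(\mathbf a_j\varepsilon_{t+T-j})$ with $\sum_tN_C(\varepsilon_t)$. The supremum over $C$ of their absolute difference has expectation
$$\lesssim u^{-\nu}\sum_j(j\wedge n)j^{-\gamma}\le u^{-\nu}n^{1/\gamma_*}\sum_jj^{1-1/\gamma_*-\gamma}=o(b_n),$$
since $\gamma+1/\gamma_*>2$. By (14), it follows that on $\Omega_K$,
$$\sup_C|\mathcal R_n(C)-\widetilde{\mathcal R}(C)|\lesssim K^{1/\beta-\nu}b_n+o_{\mathbf P}(b_n).$$
Since $K$ is arbitrary and $1/\beta<\nu$, it suffices to bound $\widetilde{\mathcal R}$ on $\Omega_K$ for fixed $K$.

Put $H_j(\mathbf y)=\mathbf P[\mathbf Z_j+\mathbf y\in C]$ and
$$g_j(\mathbf y)=H_j(\mathbf y)-H_j(\mathbf 0)-\nabla\widetilde G_C(\mathbf 0)^\top\mathbf y-\mathbb 1_C(\mathbf y).$$
By (10), $\widetilde{\mathcal R}=\mathcal R^{(1)}+\mathcal R^{(2)}$, where
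$$\mathcal R^{(1)}(C)=\sum_{t,j}\big(g_j(\boldsymbol\xi_{t,j})-\mathbf Eg_j(\boldsymbol\xi_j)\big),\qquad\mathcal R^{(2)}(C)=\sum_t\sum_{2\le|S|\le q}\Delta_{t,S}\mathbb 1_C.$$

### Step 2: the first-order part

We bound $\mathcal R^{(1)}(suA)$ uniformly over any deterministic finite grid in $[\underline s,\overline s]$. Split $g_j=g_j'+g_j''$, where
$$g_j'(\mathbf y)=(H_j(\mathbf y)-\mathbb 1_C(\mathbf y))\,\mathbb 1\{|\mathbf y|>\eta u\}.$$
Grouping the terms by innovation time $i=t+T-j$ gives functions $W_i'(s)$ and $W_i''(s)$ that are independent across $i$.

*The terms $g_j''$.* Regard $g_j''(\mathbf y)$ as a signed measure in $C\subset\{|\mathbf x|>cu\}$. By Lemma A.2 and (12), its total variation is
$$\lesssim u^{-\nu_*}|\mathbf y|\big(1\wedge|\mathbf y|+j^{-\beta}\big).$$
For $j\le j_0$ we remove the linear term from $g_j''$. It contributes $O_{\mathbf P}(u^{-\nu_*}n^{1/\alpha})=o_{\mathbf P}(b_n)$ uniformly in $C$, and what is left has total variation $O(u^{-\nu_*})$.

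With $x_i=1\vee(|i|/n)$, we obtain
$$\|W_i''\|\lesssim u^{-\nu_*}x_i^{-1}\Big(1+|\varepsilon_i|^{1/\beta}\mathbb 1\{|\varepsilon_i|\le3Kn^{1/\nu}x_i^\beta\}\Big).$$
For $i\ge-n$, this uses $\sum_j|z\mathbf a_j|(1\wedge|z\mathbf a_j|)\lesssim|z|^{1/\beta}$. For $i<-n$, it uses $x(1\wedge x)\le x^{1/\beta}$ for each of the $n$ lags, all of which exceed $|i|$.

Hence $\sum_i\mathbf E\|W_i''\|^2\lesssim u^{-2\nu_*}n^{2/\gamma_*}$, with an extra factor $\log n$ if $\gamma=2$. This is $o(b_n^2)$, because $\nu_*>\nu/\gamma_*$ and $\log n\lesssim\log k+\log u$. By Lemma A.5, this part is $o_{\mathbf P}(b_n)$.

*The terms $g_j'$.* Only lags $j\le J$ occur, so only $O(n)$ times $i$ contribute. For some $c'>0$,
$$\|W_i'\|\lesssim U_i:=\big(|\varepsilon_i/u|^{1/\beta}\wedge J\big)\mathbb 1\{|\varepsilon_i|>c'u\}.$$
By (7), $\sum_i\mathbf EU_i^2\lesssim b_n^2$. Lemma A.5 gives the bound $O_{\mathbf P}(b_n)$.

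Now let $A$ be regular. For small $\zeta>0$,
$$\sup_s|W_i'(s)|\lesssim U_i\sup_j\mathbf P[|\mathbf Z_j|>\zeta\underline su]+\sup_sN_{\partial^\zeta A}\big(\varepsilon_i/(su)\big).$$
If $|\varepsilon_i|>Kn^{1/\nu}$, we also have $|W_i'|\le j_0=o(J)$. Given $\iota>0$, Lemma A.4 therefore provides $M$ such that, for large $n$, $\sup_s|W_i'(s)|\le\iota U_i$ whenever $|\varepsilon_i|>Mu$.

The functions $W_i'(s)^2\mathbb 1\{|\varepsilon_i|\le Mu\}$ have norm at most $C_M\mathbb 1\{|\varepsilon_i|>c'u\}$. By Lemma A.3(ii), their means sum to $o(k)$, uniformly in $s$. Applying Lemma A.5 to these functions gives
$$\mathbf E\sup_s\sum_iW_i'(s)^2\lesssim\iota^2b_n^2+o(k)+C_M\sqrt k.$$
Thus $\mathbf E\mathsf D^2=o(b_n^2)$ for the family $(W_i')$. A second application of Lemma A.5 gives the bound $o_{\mathbf P}(b_n)$.

### Step 3: chaining the higher-order part

Lemma B.2 with $M=1$ gives $\sup_s\|\mathcal R^{(2)}(suA)\|_2\lesssim b_n$.

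Let $A$ be regular and fix $S$ with $|S|\ge2$. The operators $P_S$ and $Q_S$ annihilate $\sum_j\mathbb 1_{suA}(\boldsymbol\xi_j)$. Lemmas A.3(ii) and A.2 then give $\|\Delta_S\mathbb 1_{suA}\|_2=o(u^{-\nu/2})$, uniformly in $s$. The shifts of this variable are orthogonal, so their sum has norm $o(\sqrt k)$. Letting $M\to\infty$ in Lemma B.2 yields
$$\sup_s\|\mathcal R^{(2)}(suA)\|_2=o(b_n)\qquad\text{for regular }A.\tag{15}$$
Together with Step 2, this proves the claims about $\mathcal R_n$ for a single threshold.

Now let $A$ be nested. Let $\tilde f$ be the density of $\mathbf Z$, put $C(s)=\underline suA\setminus suA$, and define
$$\Lambda(s)=s+u^\nu\mathbf P[\mathbf Z\in C(s)]+u^\nu\sum_j\mathbf P[\boldsymbol\xi_j\in C(s)]+u^{\nu_*}\sum_{r=1}^p\int_{C(s)}|D^r\tilde f|.$$
This function is strictly increasing. It is bounded uniformly in $n$ by Lemmas A.1 and A.2. It is continuous, because $\bigcap_{s'<s}s'uA\setminus\bigcup_{s'>s}s'uA$ meets each ray from the origin in at most one point.

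For $l\le L=\lceil3\log_2k\rceil$, split $[\underline s,\overline s]$ into $2^l$ intervals with equal increments of $\Lambda$. Each interval $[s',s'']$ defines a cell $C_{l,i}=s'uA\setminus s''uA$. We treat lags above and below a cutoff $M_l$ differently, and let this cutoff grow with the level.

For $\max S>M_l$, apply Lemma B.2 to $\Phi=(\mathbb 1_{C_{l,i}})_i$. For each of the $O(M_l^q)$ remaining sets $S$, apply Lemma B.3 with $\iota\asymp2^{-l}$. The multilinear term in $\Delta_S$ contributes $O(u^{-\nu_*}2^{-l}\sqrt n)$ to the expected maximum over cells, by the definition of $\Lambda$. Since $2^l\le2k^3$, we obtain
$$\mathbf E\max_i|\mathcal R^{(2)}(C_{l,i})|\lesssim k^{1/\gamma_*}M_l^{-\delta}+M_l^q\big(k^22^{-l}+k^{2-\delta}\big)^{1/4}\lesssim b_n\big(M_l^{-\delta}+M_l^q2^{-\delta l/12}\big).$$
With $M_l=\lceil2^{\delta l/(24q)}\rceil$, this is $\lesssim b_n2^{-\delta'l}$ for some $\delta'>0$.

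Each set $suA$ on the level-$L$ grid is the disjoint union of a set on the level-$l_0$ grid and at most one cell from each later level. The maximum of $|\mathcal R^{(2)}|$ over the level-$L$ grid therefore has expectation
$$\lesssim2^{l_0}\sup_s\|\mathcal R^{(2)}(suA)\|_2+b_n2^{-\delta'l_0}.$$
This is $O(b_n)$. For regular $A$, use (15) and then let $l_0\to\infty$ to obtain $o(b_n)$.

### Step 4: between grid points

Write $\widetilde{\mathcal R}(C)=\sum_t\mathbb 1_C(\widetilde{\mathbf X}_t)-\mathcal M(C)$, where $\mathcal M$ is a signed measure. Since the count is nonnegative,
$$|\widetilde{\mathcal R}(C')|\le|\widetilde{\mathcal R}(C)|+2|\mathcal M|(C)\qquad\text{for }C'\subset C.$$
On $\Omega_K$, the definition of $\Lambda$, together with (8) and (14), gives
$$\max_i|\mathcal M|(C_{L,i})\le O_{\mathbf P}(k2^{-L})+\max_i\sum_{t,j}\mathbb 1_{C_{L,i}}(\boldsymbol\xi_{t,j}).$$
The probability that two different innovations contribute to the same cell is at most
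$$\sum_i\Big(n\sum_j\mathbf P[\boldsymbol\xi_j\in C_{L,i}]\Big)^2\lesssim k^22^{-L}\to0.$$
A single innovation contributes at most $J=O(b_n)$.

For regular $A$, an innovation $uz$ contributes at most $N_A(z/s')-N_A(z/s'')$ to the cell of $[s',s'']$, where $s''-s'\lesssim2^{-L}$. By Lemma A.4 this is $o(k^{1/\gamma})$, uniformly over cells and over $|uz|\le Kn^{1/\nu}$. Larger innovations contribute at most $j_0$. This proves the claims about $\mathcal R_n$.

### Step 5: the cluster sum

By monotonicity in $s$ and continuity of the means, it suffices to consider a countable dense set of $s$ that contains the endpoints. Discard the innovations with $|\varepsilon_t|>Kn^{1/\nu}$. Outside an event of probability $O(K^{-\nu})$, this changes $\mathcal K_n$ by $O(K^{1/\beta-\nu}b_n)$, by (7). Lemmas A.4 and A.5 and (7) now give $\sup_s|\mathcal K_n(suA)|=O_{\mathbf P}(b_n)$.

Finally, let $A$ be regular. Choose $\zeta_n\to0$ with $\mathbf P[|\hat s_n-1|>\zeta_n]\to0$. On $|s-1|\le\zeta_n$, the norm of $s\mapsto N_{suA}(uz)-N_{uA}(uz)$ is at most twice
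$$N_A\big(z/(1-\zeta_n)\big)-N_A\big(z/(1+\zeta_n)\big).$$
Given $\iota>0$, Lemma A.4 bounds this by $\iota|z|^{1/\beta}$ for $|z|>M$, with $M$ and $n$ large. For $|z|\le M$ it is bounded, and its mean at $z=\varepsilon/u$ is $o(k/n)$. Hence $\mathbf E\mathsf V^2=o(b_n^2)$, and Lemma A.5 completes the proof. ∎

## D Proofs of the remaining results in Sections 3 and 4

**Proof of Proposition 3.1.** By the Cramér–Wold device, consider a linear combination $N$ of functions $N_A$. It is continuous almost everywhere, vanishes near $0$, and satisfies $N(\pm z)/z^{1/\beta}\to\ell_\pm$ as $z\to\infty$. Also, $n\mathbf P[\varepsilon>uz]\sim ks_\nu^{-1}z^{-\nu}$ uniformly for $z$ bounded away from $0$. We apply the classical criteria for i.i.d. triangular arrays to $\Theta=N(\varepsilon/u)/b_n$. In all cases, $n(\mathbf E\Theta)^2\to0$.

If $\gamma>2$, then $n\mathbf E\Theta^2\to\int N^2dm$. Lyapunov's condition holds with any exponent in $(2,\gamma)$.

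If $\gamma=2$, then for each $x>0$,
$$n\mathbf E[|\Theta|;|\Theta|>x]=O(1/\log k),\qquad n\mathbf E[\Theta^2;|\Theta|\le x]\to(\ell_+^2+\ell_-^2)/s_\nu.$$

If $\gamma<2$, then for each $x>0$,
$$n\mathbf P[\Theta>x]\to s_\nu^{-1}\big((\ell_+)_+^\gamma+(\ell_-)_+^\gamma\big)x^{-\gamma},$$
and similarly for $-\Theta$. In addition, $n\mathbf E[\Theta^2;|\Theta|\le x]\lesssim x^{2-\gamma}$ and $n\mathbf E[|\Theta|;|\Theta|>x]\lesssim x^{1-\gamma}$. These facts give the stated limits.

For independence, choose $c'>0$ such that $N$ vanishes on $[-c',c']$. Replace each $\varepsilon_t$ with $|\varepsilon_t|>c'u$ by an independent draw from the law of $\varepsilon$ given $|\varepsilon|\le c'u$. The resulting sequence $(\varepsilon_t')$ is independent of $(\varepsilon_t\mathbb 1\{|\varepsilon_t|>c'u\})$, and hence of the cluster sum. Since $\mathbf E(\varepsilon_t-\varepsilon_t')^2\to0$, orthogonality shows that the replacement changes the left side of (1) by $o(1)$ in $L^2$. ∎

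**Proof of Corollary 3.3.** Consider the terms with $r\ge2$. By (6) and (14), they are uniformly $O_{\mathbf P}(u^{-\nu+\zeta'}\sigma_n)$ for every $\zeta'>0$. Under (3), apply (5) to $G_{vA}-G_{vA}(\mathbf 0)$ to improve this to $O_{\mathbf P}(u^{-\nu-1+\zeta'}\sigma_n)$. Under either hypothesis, these terms are $o_{\mathbf P}(\lambda_n)$.

Sufficiency now follows from Theorem 3.2(i). For regular $A$, the expression in (2) at $s=1$ equals $\mathcal K_n(uA)+o_{\mathbf P}(\lambda_n+b_n)$. Since $W(A)$ is non-degenerate, (2) fails along any subsequence on which $\lambda_n=O(b_n)$. ∎

We record two facts about $\hat u=X_{n-k:n}$. Theorem 3.2, (8) and (14) give $\mathcal E_n(suB)/k\to_{\mathbf P}s^{-\nu}$ for each $s>0$. Also, the observations have a joint density, so there are no ties. Therefore
$$\hat u/u\to_{\mathbf P}1,\qquad\mathcal E_n(\hat uB)=k=n\bar F(u)\quad\text{a.s.}\tag{16}$$
By telescoping, we also have $\mathbf Y_{n,1}=Y_{n,1}\mathbf 1+O_{\mathbf P}(1)$.

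**Proof of Theorem 4.1.** By Theorem 3.2 and the preceding proof, for both $v=u$ and $v=\hat u$,
$$\mathcal E_n(vA)=nG_{vA}(\mathbf 0)+h_Af(u)Y_{n,1}+\mathcal K_n(uA)+o_{\mathbf P}(\lambda_n+b_n).$$
This gives the first expansion. The set $B$ satisfies Assumption 3 with $h_B=1$, so (16) yields
$$n(\bar F(\hat u)-\bar F(u))=-f(u)Y_{n,1}-\mathcal K_n(uB)+o_{\mathbf P}(\lambda_n+b_n).$$
By Cauchy's mean value theorem,
$$G_{\hat uA}(\mathbf 0)-G_{uA}(\mathbf 0)=(\mu(A)+o_{\mathbf P}(1))(\bar F(\hat u)-\bar F(u)).$$
The second expansion follows. ∎

## E Proofs of the results in Section 5

Put $y_r=Y_{n,r}/n$, $y_0=1$ and $\hat v=\hat u-y_1$. Then $\hat v/u\to_{\mathbf P}1$. The key identities are
$$G_{vA_I}(y\mathbf 1)=\bar F_I(v-y),\qquad G_{vB}(y\mathbf 1)=\bar F(v-y).$$

**Proof of Theorem 5.1.** By Taylor's formula and (6), for every $\zeta>0$,
$$n\bar F_I(\hat u)-ny_1\bar F_I'(\hat u)=n\bar F_I(\hat v)+O_{\mathbf P}(u^{-\nu+\zeta}ny_1^2).$$
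Here $ny_1^2=O_{\mathbf P}(n^{2d+2/\alpha-1})$.

If $p=1$, this exponent is at most $1/\gamma_*$. For $\nu>2$, the reason is that $d<1/4$. For $\nu<2$, the exponent equals $1-2\beta(1-1/\gamma)$, and $2\beta>1$. So the error is $o_{\mathbf P}(b_n)$. If $p\ge2$, then (4) and (14) make both this error and the terms with $r\ge2$ negligible.

The same argument applies to $B$. Theorem 3.2 and (16) thus give
$$k\widetilde\chi_n=n\bar F_I(\hat v)+\mathcal K_n(uA_I)+o_{\mathbf P}(b_n),\qquad n\bar F(u)=n\bar F(\hat v)+\mathcal K_n(uB)+o_{\mathbf P}(b_n).$$
By l'Hôpital's rule, the limit of $\bar F_I'/\bar F'$ is $\chi$. Cauchy's mean value theorem then gives
$$n\big(\bar F_I(\hat v)-\bar F_I(u)\big)=-\chi\mathcal K_n(uB)+o_{\mathbf P}(b_n).$$
This proves the expansion, and Proposition 3.1 gives the limit.

For non-degeneracy, note that the largest $i$ with $za_i>1$ is counted in $N_B(z)$ but not in $N_{A_I}(z)$. Hence $\chi<1$. Moreover, $\ell_\pm(A_I)=\ell_\pm(B)$, and this equals $|c_a|^{1/\beta}$ for the sign of $c_a$ and $0$ for the other sign. This identifies the limit for $\gamma\le2$. It also shows that $N_{A_I}-\chi N_B\to\infty$ along one half-line, so the variance for $\gamma>2$ is positive. ∎

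**Lemma E.1 (Tail expansions can be differentiated).** Let Assumption 4 hold. Let $g$ be a linear combination of $\bar F$ and $\bar F_I$ with $g(v)=cv^{-\iota}+O(v^{-\iota-\zeta})$, where $c\ne0$ and $\iota,\zeta>0$. Then, for every $r$,
$$g^{(r)}(v)\sim c\,\frac{d^r}{dv^r}v^{-\iota}.$$

*Proof.* We first show that $x\mapsto\mathbf P[\mathbf X_0\in e^xA]$ has bounded derivatives of all orders for $A\in\{A_I,B\}$.

Put $f_0=f_\varepsilon$ and $f_{r+1}(z)=(zf_r(z))'$. Each $f_r$ is even and $O((1+|z|)^{-\nu-1})$, and $\int f_r=0$ for $r\ge1$. Moreover, $\partial_x^r[e^xf_\varepsilon(e^xz)]=e^xf_r(e^xz)$.

Let $\phi_N(x)=\mathbf P[\sum_{j\le N}\mathbf a_j\varepsilon_{T-j}\in e^xA]$. Leibniz's rule gives
$$\phi_N^{(r)}(x)=\sum_{r_1+\dots+r_N=r}\binom r{r_1,\dots,r_N}\int\mathbb 1_{e^xA}\Big(\sum_j\mathbf a_jz_j\Big)\prod_jf_{r_j}(z_j)\,d\mathbf z.$$
Fix one term and let $S=\{j:r_j>0\}$. Integrating out the other variables produces a function $H(\sum_{j\in S}\mathbf a_jz_j)$. For large $N$, Lemma A.2 bounds the derivatives of $H$ up to order $2r$, uniformly in $x$.

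Each $f_{r_j}$ with $j\in S$ is even and has integral zero. We may therefore replace $H$ by $2^{-|S|}$ times its iterated symmetric second difference in the directions $\mathbf a_jz_j$. This difference is $\lesssim\prod_{j\in S}(1\wedge|\mathbf a_jz_j|^2)$, so the term is $\lesssim\prod_{j\in S}w_j^2$.

Since $\sum_jw_j^2<\infty$, the derivatives of $\phi_N$ are bounded uniformly in $x$ and in large $N$. The Arzelà–Ascoli theorem transfers these bounds to the limit $N\to\infty$.

Now apply (5), with $M$ large, to $x\mapsto g(e^x)-ce^{-\iota x}$. Each of its derivatives is $o(e^{-\iota x})$, which is the claim. ∎

**Proof of Proposition 5.2.** Use Lemma A.3(i) without truncation. Given $\mathbf Z_j$ with $|\mathbf Z_j|\le v/2$, the event $\{\mathbf X_0\in vA_I\}$ lies between the two events $\{\boldsymbol\xi_j\in(v\pm|\mathbf Z_j|)A_I\}$.

The probability $\mathbf P[\mathbf a_j\varepsilon\in xA_I]$ equals $\mathbf P[m_j\varepsilon>x]$. Here $m_j=\min_{\ell\in I}|a_{j-T+\ell}|$ if these coefficients share a strict sign, and $m_j=0$ otherwise. Since $\sup_j\mathbf E|\mathbf Z_j|<\infty$, Assumption 4 gives
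$$\bar F_I(v)=c_\varepsilon\sum_jm_j^\nu\,v^{-\nu}\big(1+O(v^{-(\zeta\wedge1)})\big).$$
The sum is positive by Assumption 2. The same argument with $I=\{0\}$ applies to $\bar F$. Now use Lemma E.1. ∎

**Proof of Theorem 5.3.** The sequence $\mathbf a_j-a_{j-T}\mathbf 1$ is absolutely summable. By (13), it follows that $\mathbf Y_{n,r}=Y_{n,r}\mathbf 1^{\otimes r}+O_{\mathbf P}(\sqrt n)$. By (6), replacing the tensors by their scalar versions costs $o_{\mathbf P}(\sqrt k)$.

Let $H=\bar F_I-\chi\bar F$. Theorem 3.2 and (16) give
$$\begin{aligned}\bar F(u)&=\sum_{r=0}^p(-1)^ry_r\bar F^{(r)}(\hat u)+O_{\mathbf P}(b_n/n),\\ \bar F(u)(\widetilde\chi_n-\chi)&=\sum_{r=0}^p(-1)^ry_rH^{(r)}(\hat u)+\mathcal W_n/n+o_{\mathbf P}(b_n/n).\end{aligned}$$

Lemma E.1 applies to $g=\bar F$ with $\iota=\nu$, and to $g=H$ with $\iota=\nu+\rho$. Expand around $\hat v=\hat u-y_1$. By (14), the quantities $y_1^3$, $y_1y_2$ and $y_r$ for $r\ge3$ are all $o_{\mathbf P}(n^{2d-1})$. Hence
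$$\sum_{r=0}^p(-1)^ry_rg^{(r)}(\hat u)=g(\hat v)+V_ng''(u)+o_{\mathbf P}(u^{-\iota-2}n^{2d-1}).$$
For $g=\bar F$, we obtain
$$\bar F(\hat v)-\bar F(u)=-V_n\bar F''(u)+o_{\mathbf P}(u^{-\nu-2}n^{2d-1})+O_{\mathbf P}(b_n/n).$$
By Cauchy's mean value theorem, $H(\hat v)-H(u)$ equals this difference times $(1+o_{\mathbf P}(1))H'(u)/\bar F'(u)$. The last ratio is $O(u^{-\rho})$. Therefore
$$\bar F(u)\big(\widetilde\chi_n-\chi(u)\big)=\frac{\mathcal W_n}n+V_n\Big(H''-\frac{H'\bar F''}{\bar F'}\Big)(u)+o_{\mathbf P}\Big(\frac{b_n}n+u^{-\nu-\rho-2}n^{2d-1}\Big).$$
By Lemma E.1, the coefficient of $V_n$ is asymptotic to
$$\big[(\nu+\rho)(\nu+\rho+1)-(\nu+\rho)(\nu+1)\big]\frac{H(u)}{u^2}\sim\rho(\nu+\rho)c_\chi u^{-\rho-2}\bar F(u).$$
Divide by $\bar F(u)$. Joint convergence follows from Proposition 3.1. ∎

**Proof of Proposition 5.4.** The Student tail satisfies
$$\bar F_\varepsilon(x)=c_\varepsilon x^{-\nu}\Big(1-\frac{\nu^2(\nu+1)}{2(\nu+2)}x^{-2}+O(x^{-4})\Big),\qquad f_\varepsilon(x)=\nu c_\varepsilon x^{-\nu-1}(1+O(x^{-2})).$$
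The coefficients satisfy $a_j=c_aj^{-\beta}(1+O(1/j))$. The numbers $\delta_j=1-a_{j+h}/a_j$ lie in $(0,1)$ and equal $\beta h/j+O(j^{-2})$.

Let $\mathbf U=\mathbf U^{(j)}$ be $\mathbf X_0$ with the innovation $\varepsilon_{-j}$ removed. For $j\ge0$, put
$$D_j=\big(U_h-(1-\delta_j)U_0-\delta_jv\big)_+=\big(X_h-(1-\delta_j)X_0-\delta_jv\big)_+.$$
Then $X_0\wedge X_h>v$ if and only if $a_{j+h}\varepsilon_{-j}>v-U_h+D_j$. Lemma A.3(i) gives
$$\bar F_I(v)=\sum_{j\ge0}\mathbf E\Big[\bar F_\varepsilon\Big(\frac{v-U_h+D_j}{a_{j+h}}\Big);\,|\mathbf U|\le v/2\Big]+O(v^{-2\nu}).\tag{17}$$

*The sum without $D_j$.* Expand in $U_h/v$. The linear term vanishes by symmetry, and Lemma A.1 controls the remainder uniformly in $j$. Put $i=j+h$. If $\nu<2$, the summand is $c_\varepsilon a_i^\nu v^{-\nu}(1+O(v^{-\nu}))$. If $\nu>2$, then $\sigma^2=\nu/(\nu-2)$ and $\mathbf EU_h^2=\mathbf EX_0^2-\sigma^2a_i^2$, so the summand is
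$$c_\varepsilon a_i^\nu v^{-\nu}\Big(1+v^{-2}\Big[\frac{\nu(\nu+1)}2\mathbf EX_0^2-\frac{\nu^3(\nu+1)}{\nu^2-4}a_i^2\Big]+O(v^{-2-\zeta})\Big).$$
Summing the same expressions over all $i\ge0$ gives $\bar F(v)$, up to $O(v^{-2\nu})$. The ratio of the two sums is $\chi+c_1v^{-2}+O(v^{-\gamma_*-\zeta})$. For $\nu>2$ we have $c_1>0$, because $(a_i)$ is strictly decreasing.

*The effect of $D_j$.* Both $v-U_h$ and $v-U_h+D_j$ lie within $|\mathbf U|$ of $v$. For small $\zeta>0$, inserting $D_j$ therefore changes the $j$-th summand by
$$-\nu c_\varepsilon a_{j+h}^\nu v^{-\nu-1}\Big(\mathbf ED_j+O\big(v^{-\zeta}\mathbf E[D_j(1+|\mathbf U|)^\zeta]\big)\Big).$$
Since $D_j\le2|\mathbf U|\mathbb 1\{2|\mathbf U|>\delta_jv\}$, the last expectation is $\lesssim1\wedge(\delta_jv)^{1+\zeta-\nu}$. Its sum against $a_{j+h}^\nu$ is $O(v^{1-\gamma})$ when $\zeta<\nu-\gamma$.

It remains to evaluate $\sum_ja_{j+h}^\nu\mathbf ED_j$. Let $\varphi(x)=\mathbf E(X_h-X_0-x)_+$. This function is Lipschitz, and $\varphi(x)\lesssim x^{1-\nu}$. We compare the sum with $c_a^\nu\int_0^\infty x^{-\gamma}\varphi(\beta hv/x)\,dx$.

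The ranges $j\le v^{1-\zeta}$ and $x\le v^{1-\zeta}+1$ each contribute $O(v^{1-\gamma-\zeta(\nu-\gamma)})$. For larger $j$ and $x\in[j,j+1]$,
$$\mathbf ED_j=\varphi(\beta hv/x)+O(1/j+v/j^2)=\varphi(\beta hv/x)+O(v^{-1+2\zeta}).$$
So, for small $\zeta$, the sum and the integral differ by $O(v^{1-\gamma-\zeta'})$ for some $\zeta'>0$. Finally,
$$\int_0^\infty x^{-\gamma}\varphi(\beta hv/x)\,dx=(\beta hv)^{1-\gamma}\int_0^\infty y^{\gamma-2}\varphi(y)\,dy=(\beta hv)^{1-\gamma}\,\frac{\mathbf E(X_h-X_0)_+^\gamma}{\gamma(\gamma-1)}.$$
The moment is finite because $\gamma<\nu$. Dividing (17) by $\bar F(v)$ gives the term $-c_2v^{-\gamma}$ and completes the proof. ∎

**Proof of Corollary 5.5.** If $\nu<2$ or $d\le1/4$, then $\tau_2\le0$, and Theorem 5.1 applies by Proposition 5.2. Otherwise Theorem 5.3 applies with $\rho=\gamma_*$, by Proposition 5.4. The two scales $k^{1/\gamma_*-1}$ and $u^{-\gamma_*-2}n^{2d-1}$ have the same order exactly when $\tau=\tau_2$, and the first dominates when $\tau>\tau_2$. ∎
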